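# Mixtures of Balls: Optimal Noise for Vector Queries in Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize an additive noise distribution of least mean squared error under $(\varepsilon,\delta)$-differential privacy (DP) for $d$-dimensional queries with known Euclidean sensitivity. The result is exact, and it holds for all $d\ge2$, $0<\varepsilon\le d/4$ and $0<\delta\le10^{-4}/(1+\varepsilon)$. The optimal noise combines at most two *ball mixtures*: geometrically weighted sums of indicators of concentric balls, whose radii obey an explicit recursion and converge to a finite limit. In particular, it is unimodal. This answers the question of Liu, Selvi and Wiesemann (2026) whether optimal mechanisms in higher dimensions can be unimodal. Conversely, for every $\delta\in(0,1)$, no optimal noise is unimodal if $d=1$ or if $\varepsilon\ge2d+1$. Our range of $\varepsilon$ is therefore tight up to a constant factor.

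## 1 Introduction

A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (Dwork et al., 2006) if
$$\mathbb P[\mathcal A(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$$
for all events $S$ and all neighboring databases $D,D'$. A basic task is to release a query $q(D)\in\mathbb R^d$ that moves by at most $\Delta$ in Euclidean norm between neighbors. The usual solution is an additive noise mechanism $\mathcal A(D)=q(D)+\tilde X$ with Gaussian $\tilde X$.

We ask for the best distribution $\mu$ of $\tilde X$. After rescaling to $\Delta=1$, the problem is
$$
\begin{aligned}
\text{minimize}\quad &L(\mu):=\int\|x\|^2\,\mathrm d\mu(x)\\
\text{subject to}\quad &H_v(\mu):=\sup_S\{\mu(S)-e^\varepsilon\mu(S+v)\}\le\delta\qquad\forall\,\|v\|\le1,
\end{aligned}\tag{1}
$$
over all Borel probability measures on $\mathbb R^d$. We denote its value by $L^\star(\delta)$.

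For $\delta=0$, staircase densities are optimal. The scalar case goes back to Soria-Comas and Domingo-Ferrer (2013) and Geng and Viswanath (2014), and vector queries are treated by Kulesza et al. (2025) and Melbourne et al. (2026). For $\delta>0$ and $d=1$, the truncated Laplace mechanism is asymptotically optimal at high privacy (Geng et al., 2020), and Selvi et al. (2025) compute converging numerical bounds.

For $\delta>0$ and $d\ge2$, earlier work either tunes a fixed family or passes to a limit. Balle and Wang (2018) find the best Gaussian. Joseph et al. (2025) improve on it numerically with the density $\propto e^{-\|x\|/\sigma}$ of Hardt and Talwar (2010). Closest to our work, Wei et al. (2026) gain up to a further 15% in low dimensions with a generalized gamma family. They also prove that, for small $\delta$, the Gaussian is optimal as $d\to\infty$. To our knowledge, no solution of (1) was known for any $d\ge2$ with $\varepsilon>0$ and $0<\delta<1$.

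Section 2 explains the role of unimodality and the limits of our results. Section 3 presents the optimal mechanism. Section 4 gives regimes in which every unimodal noise is suboptimal, and Section 5 concludes. Notation and proofs are in the appendices.

## 2 Motivation, Scope, and Limitations

We call a distribution *unimodal* if it has a density that is a nonincreasing function of $\|x\|$, apart from a possible atom at the origin. For such noise the worst shift in (1) has length one. This convenience is why unimodality is often assumed outright (Geng et al., 2019; Sommer et al., 2021).

The assumption has a cost. The optimal scalar distributions computed by Selvi et al. (2025) are not monotone. Liu et al. (2026) build Gaussian mixtures that imitate their peaks, and they leave open whether optimal noise can be unimodal when $d\ge2$. We obtain the following answer.

| Dimension | Privacy parameters | Is some optimal noise unimodal? |
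|---|---|---|
| $d=1$ | all $\varepsilon>0$, $\ 0<\delta<1$ | No (Theorem 4.1) |
| $d\ge2$ | $0<\varepsilon\le d/4$, $\ 0<\delta\le10^{-4}/(1+\varepsilon)$ | Yes (Theorem 3.2) |
| $d\ge2$ | $\varepsilon\ge2d+1$, $\ 0<\delta<1$ | No (Theorem 4.1) |

At $\delta=10^{-5}$, the middle row covers $\varepsilon=1/2$ for all $d\ge2$, $\varepsilon=1$ for all $d\ge4$, and $\varepsilon=8$ for all $d\ge32$.

Averaging over rotations reduces (1) to radial noise (Wei et al., 2026, Lemma 3.3). The difficulty is to show that the radial profile decreases. Symmetric decreasing rearrangement does this when $\delta=0$, but the first and last rows show that it does not preserve approximate DP. A related obstruction appears in the grasshopper problem, where a disc does not maximize the measure of point pairs at a fixed distance (Goulko and Kent, 2017).

Our results have limits. We treat the $l_2$-loss and a single release. We do not locate the transition between $d/4$ and $2d+1$, and we do not claim that the optimal noise is unique. Like the staircase mechanism, our solution has scalar parameters to tune, five in our case. We give neither closed forms nor a running time for them.

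## 3 Mixtures of Balls

Let $B_r$ be the ball of radius $r$ around the origin, and let $U$ be uniform on the unit sphere. Write $Q(w)=\mathbb P[U_1>w]$ and $H(\mu)=\mathbb E[H_U(\mu)]$. Every feasible $\mu$ has $H(\mu)\le\delta$. For unimodal $\mu$ the converse also holds (Appendix B.1).

**Definition 3.1 (ball mixture).** Let $d\ge2$. For a bounded sequence of radii $0<r_0<r_1<\cdots$, the *ball mixture* has density
$$f_{\boldsymbol r}(x)=\frac1Z\sum_{k\ge0}e^{-k\varepsilon}\,\mathbb 1[\|x\|\le r_k],\qquad Z=\sum_{k\ge0}e^{-k\varepsilon}|B_{r_k}|.$$
It is *$(\theta,\lambda)$-balanced* if, for all $k\ge0$ and with $r_{-1}=0$, we have $r_{k+1}-r_k<1<r_{k+1}+r_k$ and
$$Q\!\left(\frac{r_{k+1}^2-r_k^2-1}{2r_k}\right)=\frac{\theta-r_k^2}{\lambda}+e^\varepsilon\,Q\!\left(\frac{r_k^2+1-r_{k-1}^2}{2r_k}\right).\tag{2}$$

Recursion (2) determines every radius from $(\theta,\lambda,r_0)$. For $d=3$ it reads
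$$r_{k+1}^2=(r_k+1)^2-\frac{4r_k(\theta-r_k^2)}{\lambda}-e^\varepsilon\big(r_{k-1}^2-(r_k-1)^2\big)^+.$$
To sample from a ball mixture, draw $k$ with probability proportional to $e^{-k\varepsilon}r_k^d$ and return a uniform point of $B_{r_k}$. Its loss and privacy level are
$$L(f_{\boldsymbol r})=\frac d{d+2}\cdot\frac{\sum_ke^{-k\varepsilon}r_k^{d+2}}{\sum_ke^{-k\varepsilon}r_k^d},\qquad H(f_{\boldsymbol r})=\frac1Z\sum_ke^{-k\varepsilon}\,\big|B_{r_k}\setminus(B_{r_{k+1}}-e_1)\big|.$$

**Theorem 3.2 (optimal mechanism).** *Suppose that*
$$d\ge2,\qquad0<\varepsilon\le d/4,\qquad0<\delta\le10^{-4}/(1+\varepsilon).\tag{3}$$
*Then there are $\theta,\lambda>0$ such that (1) is solved by a convex combination of at most two $(\theta,\lambda)$-balanced ball mixtures. Moreover,*
$$L^\star(\delta)=\theta-\lambda\delta=\max_{\lambda'>0}\ \inf_{\boldsymbol r}\ \big\{L(f_{\boldsymbol r})+\lambda'\,(H(f_{\boldsymbol r})-\delta)\big\}.$$

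The proof has three parts. We first solve (1) within the unimodal class, whose optimal value we denote by $L^{\mathrm u}(\delta)$.

**Lemma 3.3 (best unimodal noise).** *Let $d\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$. The value $L^{\mathrm u}(\delta)$ is attained, and $L^{\mathrm u}$ is convex. Let $-\lambda$ be any subgradient of $L^{\mathrm u}$ at $\delta$, and set $\theta=L^{\mathrm u}(\delta)+\lambda\delta$. Then $0<\theta\le\lambda$, and every unimodal $\mu$ satisfies*
$$L(\mu)+\lambda H(\mu)\ge\theta.\tag{4}$$
*Every best unimodal distribution has bounded support. If $d\ge2$, it is a mixture of $(\theta,\lambda)$-balanced ball mixtures and, only if $\theta=\lambda$, an atom at the origin. These components satisfy (4) with equality, and their values of $H$ average to $\delta$.*

Thus Gaussian noise, like any unimodal noise with unbounded support, is strictly suboptimal for every $\delta\in(0,1)$. The second part bounds the ratio of the multipliers.

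**Lemma 3.4.** *Under (3), we have $\theta/\lambda<0.1$ if $d=2$ and $\theta/\lambda<0.03$ if $d\ge3$.*

The third and main part removes the shape restriction from (4).

**Proposition 3.5 (certificate of optimality).** *Under (3), inequality (4) holds for every probability measure $\mu$ on $\mathbb R^d$.*

The idea is as follows. Outside the unit ball, applying the same unit shift to two points on a ray preserves the order of their distances to the origin. This forces optimal level sets to be balls, unless a hole is created by the innermost level set. We replace the influence of that set by an explicit source term. We then control this term with a one-dimensional isoperimetric inequality.

The certificate also applies to mechanisms that are not additive.

**Corollary 3.6.** *Assume (3). Let $\mathcal M$ be any randomized map from $\mathbb R^d$ to $\mathbb R^d$ that is $(\varepsilon,\delta)$-DP for inputs at distance at most one. Then $\sup_y\mathbb E\|\mathcal M(y)-y\|^2\ge L^\star(\delta)$.*

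## 4 When Unimodal Noise Is Suboptimal

**Theorem 4.1.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. If $d=1$, or if $\varepsilon\ge2d+1$, then $L^\star(\delta)<L^{\mathrm u}(\delta)$.*

By rotational averaging, this also rules out densities that decrease along every ray from the origin. For $d=1$ and the $l_2$-loss, it extends the numerical finding of Selvi et al. (2025) to all privacy parameters.

The two cases have different causes. On the line, a unit shift never leaves a coset of $\mathbb Z$, so the binding constraint does not prevent mass from moving to cheaper cosets. When $\varepsilon\ge2d+1$, the innermost ball is so small that unit shifts jump over the region around it, and some of the mass there is wasted.

## 5 Conclusions

In every dimension $d\ge2$, and for the range (3) of privacy parameters, the search for optimal noise reduces to balls whose radii solve (2). For small $\delta$, multimodality helps vector queries only once $\varepsilon$ is of order $d$, whereas it always helps scalar queries. Natural next questions are the exact transition point, other losses and norms, and certified calibration of the parameters.

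## A Notation

We set $b=e^{-\varepsilon}$ and $z^+=\max\{z,0\}$. The volume of $A$ is $|A|$, and $\omega_d=|B_1|$. Null sets are ignored, so $B_0=\emptyset$. We identify a radial function with its profile, as in $g(x)=g(\|x\|)$. We write $W=U_1$ and
$$S_r=\|re_1+U\|=\sqrt{r^2+1+2rW}.$$
For $d\ge2$, the variable $W$ has density $\rho(w)=\kappa(1-w^2)^{(d-3)/2}$, where $\kappa$ is the normalizing constant.

The functionals $L$, $H_v$ and $H$ extend to finite measures. They are positively homogeneous, subadditive and weakly lower semicontinuous. For a density $f$ we have $H_v(f)=\int(f(x)-e^\varepsilon f(x+v))^+\,\mathrm dx$. Given $\theta,\lambda>0$, we put
$$\eta=\frac\theta\lambda,\qquad g(r)=\frac{r^2-\theta}\lambda,\qquad J(\mu)=\int g\,\mathrm d\mu+H(\mu).$$
Inequality (4) then says that $J(\mu)\ge0$.

## B Proofs for Section 3

### B.1 Decomposition into level sets

A *chain* is a sequence $A=(A_k)_{k\in\mathbb Z}$ of Borel sets, not necessarily nested, such that $f_A=\sum_kb^k\mathbb 1_{A_k}$ has finite mass and second moment. Its *energy* is
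$$\mathcal E(A)=\sum_kb^k\Big[\int_{A_k}g+K(A_k,A_{k+1})\Big],\qquad K(E,E')=\int_E\mathbb P[x+U\notin E']\,\mathrm dx.$$
The next lemma adapts the coarea argument from total variation minimization (see Chambolle, 2005).

**Lemma B.1.** *(i) We have $H_v(f_A)\le\sum_kb^k|A_k\setminus(A_{k+1}-v)|$, and hence $J(f_A)\le\mathcal E(A)$. Both are equalities if the sets $A_k$ increase with $k$.*

*(ii) Let $f\ge0$ have finite mass and second moment, and set $A_k^z=\{f>zb^k\}$ for $z\in[b,1)$. Then*
$$f=\int_b^1f_{A^z}\,\mathrm dz,\qquad H_v(f)=\int_b^1H_v(f_{A^z})\,\mathrm dz,\qquad J(f)=\int_b^1\mathcal E(A^z)\,\mathrm dz.$$

*Proof.* For (i), take positive parts in
$$f_A(x)-e^\varepsilon f_A(y)=\sum_kb^k\big(\mathbb 1_{A_k}(x)-\mathbb 1_{A_{k+1}}(y)\big).$$
For increasing sets, the nonzero terms all have the same sign. For (ii), note that
$$\int_b^1\sum_kb^k\,\mathbb 1[s>zb^k\ge t]\,\mathrm dz=(s-t)^+\qquad\text{for }s,t\ge0.$$
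Apply this with $s=f(x)$, first for $t=0$ and then for $t=e^\varepsilon f(x+v)$. ∎

The level sets of a unimodal density are balls, and an atom adds its mass to $H_v$ for $v\ne0$. So for unimodal $\mu$, the quantity $H_v(\mu)$ is a nondecreasing function of $\|v\|$. Hence $\mu$ is feasible exactly when $H(\mu)\le\delta$.

### B.2 Proof of Lemma 3.3

*Multipliers.* Unimodal distributions are the scale mixtures of the uniform law on $B_1$, so they form a convex, weakly closed set. The density $\propto e^{-\varepsilon\|x\|}$ has $H=0$ and $L=d(d+1)/\varepsilon^2$. Thus $L^{\mathrm u}$ is finite and convex on $[0,1]$, and it is attained by tightness and lower semicontinuity.

The point mass at the origin has $H=1$. Hence $L^{\mathrm u}(\delta)>0=L^{\mathrm u}(1)$, which gives $\lambda,\theta>0$. For unimodal $\mu$ we have $L(\mu)\ge L^{\mathrm u}(H(\mu))\ge\theta-\lambda H(\mu)$, which is (4). Applying (4) to the point mass gives $\eta\le1$. By Lemma B.1(i),
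$$\mathcal E(A)\ge0\quad\text{for every chain of centered balls, nested or not.}\tag{5}$$

Let $\mu$ be a best unimodal distribution, with an atom of mass $a\le\delta$ and density part $f\ne0$. Then
$$0=J(\mu)=a(1-\eta)+\int_b^1\mathcal E(A^z)\,\mathrm dz.$$
So $a=0$ unless $\eta=1$, and almost every $A^z$ has zero energy. After normalization, each component satisfies (4) with equality. Since $L$ is linear, their values of $H$ average to $(\theta-L(\mu))/\lambda=\delta$. Fix one such zero-energy chain $A_k=B_{r_k}$.

*Boundedness.* Choose $R$ with $g(R)=e^\varepsilon$ and intersect each $A_k$ with $B_R$. This raises $K(A_k,A_{k+1})$ by at most $|A_{k+1}\setminus B_R|$. The energy therefore changes by at most $\sum_kb^k\int_{A_k\setminus B_R}(e^\varepsilon-g)$. By (5), all $r_k\le R$.

*The innermost ball.* Suppose that $r_k>0$ and $r_{k+1}\le1/2$. The terms of $\mathcal E$ with index $i\le k$ then equal $b^i\int_{A_i}(g+1)$, and their sum is positive. Deleting these sets contradicts (5). Finite mass gives $r_k\to0$ as $k\to-\infty$, so after reindexing we have
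$$r_k=0\ \text{ for }k<0,\qquad r_0>0,\qquad r_1>1/2.\tag{6}$$

*The recursion.* Let $d\ge2$. By (5), each $r_k$ with $k\ge0$ minimizes the energy when the other radii are fixed. Differentiating in $r_k$ gives
$$\mathbb P[S_{r_k}>r_{k+1}]=-g(r_k)+e^\varepsilon\,\mathbb P[S_{r_k}<r_{k-1}],\tag{7}$$
which is (2). Three degenerate cases remain to be excluded.

- If $r_k+r_{k+1}\le1$, then (7) reads $1=-g(r_k)$. But $-g(r_k)<\eta\le1$.
- If $r_{k+1}\ge r_k+1$, then (7) at $k$ gives $g(r_k)\ge0$, and (7) at $k+1$ gives $g(r_{k+1})\le0$. But $g$ is strictly increasing.
- If $k\ge0$ is the first index with $r_k=r_{k+1}$, then subtracting (7) at $k$ and $k+1$ gives $\mathbb P[r_{k-1}<S_{r_k}<r_k]=0$. This is false, because $r_k>1/2$ lies in the interior of the range of $S_{r_k}$. ∎

### B.3 Proof of Lemma 3.4

By Lemma 3.3 there is a balanced ball mixture $f$ with $J(f)=0$ and $H(f)\le\delta$. Set
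$$h(t)=H_{te_1}(f)=\frac1Z\sum_kb^kV_k(t),\qquad V_k(t)=|B_{r_k}\setminus(B_{r_{k+1}}-te_1)|.$$
The $V_k$ are uniformly Lipschitz and differentiable at $t=1$, so we may differentiate termwise there. Applying (4) to $\tilde X/t$ with $\tilde X\sim f$ gives $L(f)/t^2+\lambda h(t)\ge\theta$, with equality at $t=1$. Hence $2L(f)=\lambda h'(1)$, and
$$\eta\le\delta+h'(1)/2.\tag{8}$$

Fix $k$. The spheres $\|x\|=r_k$ and $\|x+e_1\|=r_{k+1}$ meet where $x_1=\zeta-1$ and $\|x_\perp\|=y$, with
$$\zeta=(r_{k+1}^2-r_k^2+1)/2\ge1/2,\qquad y^2=r_{k+1}^2-\zeta^2>0.$$
We have $V_k'(1)=\omega_{d-1}y^{d-1}$. We bound this in two ways in terms of $c_k=(d+1)\zeta^2/y^2$.

First, let $v=y^2-\|x_\perp\|^2>0$. The line through $x_\perp$ in direction $e_1$ meets $B_{r_k}\setminus(B_{r_{k+1}}-e_1)$ in a segment of length
$$1+\sqrt{(\zeta-1)^2+v}-\sqrt{\zeta^2+v}\ \ge\ 1-\frac\zeta{\sqrt{\zeta^2+v}}\ \ge\ \frac v{2(\zeta^2+v)}.$$
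The first inequality uses the convexity of $\zeta\mapsto\sqrt{\zeta^2+v}$. For $x_\perp$ uniform in the $(d-1)$-dimensional ball of radius $y$, the variable $v/y^2$ has mean $2/(d+1)$ and second moment $8/((d+1)(d+3))$. The Cauchy–Schwarz inequality gives
$$\frac{V_k(1)}{V_k'(1)}\ge\frac{(\mathbb Ev)^2}{2\,\mathbb E[v(\zeta^2+v)]}\ge\frac1{c_k+4}.$$

Second, $\omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}$ and $\zeta\ge1/2$ give
$$\frac{V_k'(1)}{|B_{r_{k+1}}|}\le\sqrt{\frac{2c_k}\pi}\Big(1+\frac{c_k}{d+1}\Big)^{-d/2}.$$
The right-hand side decreases for $c_k\ge3$.

Given $c\ge3$, use the first bound when $c_k\le c$ and the second otherwise. Since $\sum_kb^k|B_{r_{k+1}}|\le e^\varepsilon Z$, we obtain
$$h'(1)\le(c+4)\delta+0.8\,e^\varepsilon\sqrt c\,\Big(1+\frac c{d+1}\Big)^{-d/2}.\tag{9}$$

For $d=2$, take $c=700(1+\varepsilon)$. The two terms are at most $0.0704$ and $2.4e^\varepsilon/\sqrt c\le0.123$. Then (8) gives $\eta<0.1$.

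For $d\ge3$, take $c=250(1+\varepsilon)$ and $n=\max\{3,4\varepsilon\}\le d$. The first term is at most $0.0254$. The second decreases in $d$, so we may replace $d$ by $n$. As $c/(n+1)\ge62$, it is at most
$$0.0032\,\frac{e^{n/4}}{1+n/4}\,(n+1)^{3/2}\,62^{-(n-3)/2}.$$
This decreases for $n\ge3$ and is below $0.031$ at $n=3$. Then (8) gives $\eta<0.03$. ∎

### B.4 Proof of Proposition 3.5

Assume (3), and fix a balanced chain $(B_{r_k})$ of zero energy. Equation (7) at $k=0$ gives $g(r_0)<0$. Also $r_0\le1$, since otherwise inserting $A_{-1}=B_{r_0-1}$ would contradict (5). Hence $r_1<2$.

For $r\in[0,r_0]$, define
$$w(r)=Q^{-1}(-g(r)),\qquad T(r)=\sqrt{r^2+1+2r\,w(r)}.$$
The function $w$ is smooth and increasing, and it is positive by Lemma 3.4. Thus $T'>0$, and (2) shows that $T$ maps $[0,r_0]$ onto $[1,r_1]$. On $[0,r_1]$ we set
$$j(l)=\begin{cases}0,&l\le1,\\ \mathbb P[S_l<T^{-1}(l)],&l>1,\end{cases}\qquad\quad p(l)=-g(l)+e^\varepsilon j(l).$$
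The proof uses four intermediary lemmas. The first replaces an innermost level set by the source term $j$.

**Lemma B.2.** *If $E\subseteq B_{r_0}$ and $E'\subseteq B_{r_1}$, then $\int_Eg+K(E,E')\ge-\int_{E'}j$. If $E'$ is a centered ball, then equality holds for some centered ball $E$.*

*Proof.* For $0<\|x\|\le r_0$, the event $\Omega_x=\{\|x+U\|>T(\|x\|)\}$ has probability $-g(x)$. Therefore
$$K(E,E')\ge\int_{B_{r_0}}\mathbb E\big[\mathbb 1_{\Omega_x}\big(\mathbb 1_E(x)-\mathbb 1_{E'}(x+U)\big)\big]\mathrm dx=-\int_Eg-\int_{E'}j.$$
The last term comes from substituting $y=x+U$. For $E'=B_s$, take $E=\{x\in B_{r_0}:T(\|x\|)<s\}$. The difference of indicators is then nonnegative on $\Omega_x$ and nonpositive off it, so equality holds. ∎

Let $I(m)=\rho(Q^{-1}(m))$ for $0<m\le1/2$, and let $I(0)=0$. For $d\ge3$, the density $\rho$ is even and log-concave, so $I$ is nondecreasing and concave. For $m>0$, put
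$$I_l(m)=\frac1{\pi\sqrt3}\quad\text{if }d=2,\qquad\qquad I_l(m)=\frac{0.4\,I(m)}{l^2}\quad\text{if }d\ge3.$$
The second lemma limits how fast $p$ can increase.

**Lemma B.3.** *The function $p$ is continuously differentiable on $[1,r_1]$. Wherever $p'(l)\ge0$ on this interval, we have $0<p(l)<1/4$ and $p'(l)<I_l(p(l))$.*

*Proof.* Write $l=T(r)$, $w=w(r)=\cos\alpha$ and $a=-g(r)$. With $C(\alpha)=\kappa\int_0^\alpha\sin^{d-2}t\,\mathrm dt$, we have $a=C(\alpha)$ and $j(l)=C(\beta)$. Here $\beta=\arg(1+re^{i\alpha})$, so $\sin\beta=(r/l)\sin\alpha$. This shows that $p$ is $C^1$.

We have $\partial_r\beta=\sin\alpha/l^2$, $\partial_\alpha\beta\ge0$, $\alpha'(r)\le0$ and $T'(r)\ge(r+w)/l$. Consequently
$$e^\varepsilon j'(l)\le\Lambda:=e^\varepsilon\kappa\sin^{d-1}\!\alpha\ \frac{r^{d-2}}{l^{d-1}(r+w)}.$$
We claim that
$$\Lambda<2a/l\qquad\text{and}\qquad\Lambda<I_l(a).\tag{10}$$
We will use $\kappa\sin^{d-1}\alpha\le(d-1)a$, which follows by differentiating in $\alpha$.

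*Case $d=2$.* Here $\kappa=1/\pi$ and $\alpha=\pi a<\pi/10$. Hence $\Lambda\le\sqrt e\,a/(lw)<1.74\,a/l$ and $\Lambda\le\sqrt e\,\tan(\alpha)/\pi<0.54/\pi$. This gives (10).

*Case $d\ge3$.* We have $w\ge w_d$, where $w_3=0.94$ and $w_d=\sqrt{7/(2d+5)}$ for $d\ge4$. For $d=3$, this holds because $W$ is uniform and $a<0.03$. For $d\ge4$, the variable $W\sqrt{(d-1)/(1-W^2)}$ has a Student distribution. By Jensen's inequality, it exceeds $\sqrt{3.5}$ with at least the standard Gaussian probability, which is above $0.03$. So $Q(w_d)>0.03>a$.

Since $r\le1$, we have $l^2/r^2\ge2+2w$. Therefore
$$\Lambda\le N_d\,\kappa\sin^{d-1}\!\alpha\ \frac r{l^2(r+w)},\qquad N_d:=e^{d/4}(2+2w_d)^{-(d-3)/2}.$$
Now use
$$\frac r{l(r+w)}\le\frac r{(r+w)^2}\le\frac1{4w},\qquad\frac r{r+w}\le\frac1{1+w},\qquad\kappa\sin^{d-1}\alpha=(1-w^2)I(a).$$
The two claims in (10) reduce to
$$\Gamma_d:=\frac{(d-1)N_d}{8w_d}<1\qquad\text{and}\qquad N_d(1-w_d)<0.4.$$

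For $d=3,\dots,9$, the values of $\Gamma_d$ are below $0.57,\ 0.75,\ 0.76,\ 0.74,\ 0.69,\ 0.64,\ 0.58$. For real $d\ge9$, the bound $\log(1+w)\ge w/(1+w)$ gives
$$\frac{\mathrm d}{\mathrm dd}\log\Gamma_d\le\frac1{d-1}+\frac1{2d+5}+\frac14-\frac{\log2}2-\frac{w_d}{4(1+w_d)}.$$
The last fraction is at least $0.7/(d-1)$, so the sum is at most $0.3/8+1/23-0.096<0$. Hence $\Gamma_d<1$ for all $d\ge3$.

For $d=3,4,5$, the values of $N_d(1-w_d)$ are below $0.13,\ 0.39,\ 0.33$. For $d\ge6$, the bound $\Gamma_d<1$ gives $N_d(1-w_d)<8w_d(1-w_d)/5\le0.4$. This proves (10).

*Conclusion.* Let $\chi=-g(l)/a<1$. Then
$$g'(l)=\frac{2l(1-\chi)a}{l^2-r^2}\ge\frac{2(1-\chi)a}l>(1-\chi)\Lambda,$$
so $p'(l)<\chi\Lambda$. If $p'(l)\ge0$, it follows that $\chi>0$ and $p(l)\ge\chi a>0$.

The ratio $C(\alpha)/\sin^{d-1}\alpha$ increases on $(0,\pi/2)$, so $j(l)\le(r/l)^{d-1}a$. Hence
$$p(l)\le\big(1+e^{d/4}2^{-(d-1)/2}\big)a<2.2\,a<1/4.$$
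Finally, concavity and monotonicity of $I_l$ give $p'(l)<\chi I_l(a)\le I_l(\chi a)\le I_l(p(l))$. ∎

The third lemma is a weighted form of the isoperimetric inequality on the line (cf. Bobkov, 1996).

**Lemma B.4.** *Let $l\in[1,2]$ and $s(w)=\sqrt{l^2+1+2lw}$. Let $G\subseteq[-1,1]$ be a finite union of intervals with disjoint closures and no endpoint in $(-1,-1/(2l))$. Suppose that $m=\mathbb P[W\in G]\in(0,1/4)$. Charge each left endpoint $w\in(-1,1)$ the amount $\rho(w)(l+w)/l$, and each right endpoint $w\in(-1,1)$ the amount $\rho(w)(s(w)-l-w)/l$. Then the total charge is at least $I_l(m)$.*

*Proof.* All charges are nonnegative. If $d=2$, then $\mathbb P[W\le-1/(2l)]\ge1/3$, so $G$ has a left endpoint $w\ge-1/2$. Its charge is at least $1/\pi$ if $w\ge0$. Otherwise it is at least $\pi^{-1}\sqrt{(1+w)/(1-w)}\ge1/(\pi\sqrt3)$.

Let $d\ge3$. Each left endpoint costs at least $\rho(w)/2$. The function $s(w)-l-w$ is concave, and it is at least $0.4/l$ at both ends of $[-1/(2l),0]$. So each right endpoint in this interval costs at least $0.4\rho(w)/l^2$.

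If an interval of $G$ has $0$ in its closure, its left endpoint satisfies $m\le\mathbb P[W<w]\le1/2$, and thus $\rho(w)\ge I(m)$. Otherwise, let $m_-$ and $m_+$ be the masses of $G$ on the two sides of $0$. If $m_->0$, the last negative right endpoint has $\rho\ge I(m_-)$. If $m_+>0$, the first positive left endpoint has $\rho\ge I(m_+)$. Concavity gives $I(m_-)+I(m_+)\ge I(m)$. ∎

The fourth lemma is the rearrangement step. Put $g_0=-p$ and $g_k=g$ for $k\ge1$, and define
$$\mathcal E_N(A_0,\dots,A_N)=\sum_{k=0}^Nb^k\int_{A_k}g_k+\sum_{k=0}^{N-1}b^kK(A_k,A_{k+1}).$$

**Lemma B.5.** *Let $N\ge1$ and $R>r_1$. Let $A_0,\dots,A_N$ be radial sets with*
$$B_{r_0}\subseteq A_0\subseteq B_{r_1}\subseteq A_k\subseteq B_R\qquad(1\le k\le N).$$
*Then there are centered balls $A_0',\dots,A_N'$ that satisfy the same inclusions and $\mathcal E_N(A')\le\mathcal E_N(A)$.*

*Proof.* **Step 1: constants.** By Lemma B.3 and compactness, there is $\xi\in(0,1/2)$ with the following property. If $l\in[1,r_1]$, $p'(l)\ge0$ and $|m-p(l)|\le\xi$, then
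$$0<m<1/4\qquad\text{and}\qquad(1-2\xi)\,I_l(m)>p'(l).\tag{11}$$
Since $1-W^2>0$ almost surely, there is also $M>0$ such that every measurable $\phi:[-1,1]\to[0,1]$, evaluated at $W$, satisfies
$$\frac M{18}\,\mathbb E[\phi(1-\phi)(1-W^2)]\le\max_{[1,r_1]}|p'|\quad\Longrightarrow\quad\mathbb E[\phi(1-\phi)]\le\frac{\xi^2}2.\tag{12}$$

**Step 2: a smooth convex problem.** Let $D_0=(r_0,r_1]$ and $D_k=(r_1,R]$ for $k\ge1$. Consider radial functions $u_k$ with values in $[0,1]$, equal to $1$ to the left of $D_k$ and to $0$ to its right. For $\tau>0$, let $\psi(z)=\tau\log(1+e^{z/\tau})$ and
$$\mathcal F_\tau(u)=\sum_{k=0}^Nb^k\int g_ku_k+\sum_{k=0}^{N-1}b^k\int_{B_{R+1}}\mathbb E\,\psi\big(u_k(x)-u_{k+1}(x+U)\big)\,\mathrm dx.$$
This functional is convex. When the other functions are fixed, minimization over $u_k$ separates across radii $l\in D_k$. Up to a positive factor, the derivative with respect to $z=u_k(l)$ is
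$$\Phi_k(z,l)=g_k(l)+\mathbb E\,\psi'\big(z-u_{k+1}(S_l)\big)-e^\varepsilon\,\mathbb E\,\psi'\big(u_{k-1}(S_l)-z\big),$$
where terms involving $u_{-1}$ or $u_{N+1}$ are omitted. This is strictly increasing in $z$, so there is a unique pointwise best response $\hat u_k(l)\in[0,1]$.

Call a function $u$ *almost decreasing* if $u(l)-M\tau l$ is nonincreasing. We claim that $\hat u_k$ is almost decreasing whenever its neighbors are. It suffices to prove the following statement.

> $(\ast)$ If $z(l)$ is affine with slope $M\tau$, then $l\mapsto\Phi_k(z(l),l)$ never passes from a nonnegative to a negative value on $D_k$.

Indeed, if $\hat u_k(l)<1$, then $\Phi_k(\hat u_k(l),l)\ge0$. So $(\ast)$ gives $\hat u_k(l')\le\hat u_k(l)+M\tau(l'-l)$ for $l'>l$. If $\hat u_k(l)=1$, this bound is trivial.

For $k\ge1$ we have $l>1$, and $l\mapsto S_l$ is nondecreasing and $1$-Lipschitz for each value of $W$. Hence $z(l)-u_{k\pm1}(S_l)$ is nondecreasing, and so is each term of $\Phi_k(z(l),l)$. This proves $(\ast)$ for $k\ge1$.

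**Step 3: the level $k=0$.** We may assume that $u_1$ is smooth. To see this, mollify it by averaging small translates to the right. The result is almost decreasing and equals $1$ on $[0,r_1]$, which is all we use below. Since $S_l$ has a density, $\Phi_0$ and the best responses converge pointwise. A pointwise limit of almost decreasing functions is almost decreasing.

Write $\Phi_0(z(l),l)=Y(l)-p(l)$, where
$$Y(l)=\mathbb E\,\psi'\big(z(l)-u_1(S_l)\big).$$
We have $u_1(S_l)=u_1(\max\{S_l,1\})$. The map $l\mapsto\max\{S_l,1\}$ is convex, $1$-Lipschitz and minimal at $l=0$. Thus $Y$ is nondecreasing. On $(r_0,1]$ the function $p=-g$ decreases, so $Y-p$ is nondecreasing there. To prove $(\ast)$, it remains to show that for $l\in[1,r_1]$,
$$|Y(l)-p(l)|\le\xi/2\quad\Longrightarrow\quad Y'(l)\ge p'(l).\tag{13}$$

Suppose that (13) fails at $l$. Then $p'(l)>Y'(l)\ge0$. With $s=s(w)$ as in Lemma B.4, define
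$$\phi(w)=\psi'\big(z(l)-u_1(s)\big),\qquad\gamma(w)=\frac{l+w}s\in[0,1],\qquad\nu(w)=M-\frac{u_1'(s)}\tau\ge0.$$
Since $\psi''=\psi'(1-\psi')/\tau$, $\partial_ls=\gamma$ and $\partial_ws=l/s$, we have
$$Y'(l)=\mathbb E\big[\phi(1-\phi)\big(M(1-\gamma)+\gamma\nu\big)\big],\qquad\phi'=\phi(1-\phi)(\nu-M)\,\frac ls.\tag{14}$$
We use (14) twice, in the spirit of Modica and Mortola (1977).

First, $\phi$ is close to an indicator. As $s\le3$, we have $1-\gamma\ge(1-\gamma^2)/2\ge(1-w^2)/18$. So (12) and (14) give $\mathbb E[\phi(1-\phi)]\le\xi^2/2$. For $c\in(\xi,1-\xi)$ we have $|\mathbb 1[\phi>c]-\phi|\le\phi(1-\phi)/\xi$. Since $\mathbb E\phi=Y(l)$, the mass $m_c=\mathbb P[\phi(W)>c]$ satisfies $|m_c-p(l)|\le\xi$.

Second, $Y'(l)$ pays for the boundaries of the level sets of $\phi$. By (14),
$$\phi(1-\phi)\nu\ge\frac sl(\phi')^+,\qquad\phi(1-\phi)M\ge\frac sl(-\phi')^+.$$
Therefore
$$Y'(l)\ge\int_{-1}^1\Big[\frac{l+w}l(\phi')^++\frac{s-l-w}l(-\phi')^+\Big]\rho(w)\,\mathrm dw.$$
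By the coarea formula, the right-hand side is the integral over $c\in(0,1)$ of the total charge of $\{\phi>c\}$.

By Sard's theorem, almost every such set is a finite union of intervals with disjoint closures. It has no endpoint in $(-1,-1/(2l))$, because $s\le l\le r_1$ there and so $\phi$ is constant. Lemma B.4 and (11) now yield
$$Y'(l)\ge\int_\xi^{1-\xi}I_l(m_c)\,\mathrm dc>p'(l).$$
This contradiction proves (13), and with it the claim of Step 2.

**Step 4: the limit.** By Helly's selection theorem and dominated convergence, $\mathcal F_\tau$ has a minimizer $u^\tau$ among tuples of almost decreasing functions. Each best response to $u^\tau$ is almost decreasing, so each $u_k^\tau$ equals its best response almost everywhere. These are the first-order conditions for the smooth convex functional $\mathcal F_\tau$ without the shape restriction. Hence
$$\mathcal F_\tau(u^\tau)\le\mathcal F_\tau(\mathbb 1_{A_0},\dots,\mathbb 1_{A_N}).$$

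The constant $M$ does not depend on $\tau$. Along some sequence $\tau\to0$, the functions $u_k^\tau$ therefore converge pointwise to nonincreasing functions $u_k$. Let $\mathcal F_0$ be the functional with $\psi(z)$ replaced by $z^+$. Since $0\le\psi(z)-z^+\le\tau\log2$, we obtain $\mathcal F_0(u)\le\mathcal E_N(A)$. Finally,
$$\mathcal F_0(u)=\int_0^1\mathcal E_N\big(\{u_0>c\},\dots,\{u_N>c\}\big)\,\mathrm dc,$$
so some $c\in(0,1)$ provides the required balls. ∎

**Proof of Proposition 3.5.** Suppose that $J(\mu)<0$. Neither rotational averaging nor convolution increases $H$. We average $\mu$, convolve it with a narrow Gaussian and restrict it to a large ball. This gives a bounded radial function $f\ge0$ with compact support and $J(f)<0$.

Let $f^\star=(1-b)\sum_{k\ge0}b^k\mathbb 1_{B_{r_k}}$. It equals $b^k$ on $\{r_{k-1}<\|x\|\le r_k\}$, and $J(f^\star)=0$. Choose $t>0$ with $t\|f\|_\infty\le b-b^2$, and set $F=f^\star+tf$. Subadditivity gives $J(F)<0$. By Lemma B.1(ii), some chain $A_k=\{F>zb^k\}$ with $z\in[b,1)$ has $\mathcal E(A)<0$.

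We have $f^\star\le F\le1/b$ everywhere, $F\le1$ outside $B_{r_0}$, and $F\le b$ outside $B_{r_1}$. Hence $A_k=\emptyset$ for $k\le-2$, and for some $R>r_1$,
$$A_{-1}\subseteq B_{r_0}\subseteq A_0\subseteq B_{r_1}\subseteq A_k\subseteq B_R\qquad(k\ge1).$$
Lemma B.2 gives $\mathcal E_N(A_0,\dots,A_N)\le\mathcal E(A)+\mathcal O(b^N)$ as $N\to\infty$.

Take the balls $A_0',\dots,A_N'$ from Lemma B.5. Let $A'_{-1}$ be the ball that gives equality in Lemma B.2 for $E'=A_0'$, and let all other $A_k'$ be empty. Then
$$\mathcal E(A')\le\mathcal E_N(A')+b^N|B_R|\le\mathcal E(A)+\mathcal O(b^N).$$
This is negative for large $N$, contradicting (5). ∎

### B.5 Proof of Theorem 3.2

By Proposition 3.5, every feasible $\mu$ has $L(\mu)\ge\theta-\lambda\delta$. By Lemma 3.4 we have $\theta<\lambda$, so the decomposition in Lemma 3.3 has no atom. It therefore contains balanced ball mixtures $f_1,f_2$ that satisfy (4) with equality and have $H(f_1)\le\delta\le H(f_2)$.

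Choose $t\in[0,1]$ with $tH(f_1)+(1-t)H(f_2)=\delta$. The density $tf_1+(1-t)f_2$ is unimodal and has $H\le\delta$, so it is feasible. Its loss is $\theta-\lambda\delta$, so it is optimal.

For any $\lambda'>0$, averaging over $f_1$ and $f_2$ shows that the infimum in the theorem is at most $\theta-\lambda\delta$. By (4), equality holds at $\lambda'=\lambda$. ∎

### B.6 Proof of Corollary 3.6

We use the classical Hunt–Stein averaging argument. Let $\mu_n$ be the law of $\mathcal M(y)-y$ for $y$ uniform on $B_n$. For $\|v\|=1$, privacy gives
$$\mathbb P[\mathcal M(y)-y\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(y-v)-(y-v)\in S+v]+\delta.$$
Averaging over $y$ yields $H(\mu_n)\le\delta+\mathcal O(1/n)$. Proposition 3.5 then gives
$$\sup_y\mathbb E\|\mathcal M(y)-y\|^2\ge L(\mu_n)\ge\theta-\lambda\delta-\mathcal O(1/n).$$
Let $n\to\infty$. ∎

## C Proofs for Section 4

The proof of Theorem 4.1 uses a converse to Proposition 3.5.

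**Lemma C.1.** *Let $d\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$. If $L^\star(\delta)=L^{\mathrm u}(\delta)$, then the multipliers in Lemma 3.3 can be chosen so that $J\ge0$ on all finite measures.*

*Proof.* Let $\mu$ be a best unimodal distribution. By (6) and boundedness, almost every chain in its decomposition has an index with $r_{k+1}-r_k<1<r_{k+1}+r_k$. For this index, the nondecreasing function $t\mapsto|B_{r_k}\setminus(B_{r_{k+1}}-te_1)|$ has positive derivative at $t=1$. Lemma B.1 therefore gives a constant $c>0$ with
$$H_v(\mu)\le\delta-c\,(1-\|v\|)\qquad\text{for }\|v\|\le1.$$

Suppose that some distribution $\mu'$ has $H(\mu')\le\delta$ and $L(\mu')<L(\mu)$. Average it over rotations and convolve it with a narrow Gaussian. Both inequalities persist, and $H_v(\mu')$ becomes a Lipschitz function of $\|v\|$. So $H_v(\mu')\le\delta+c'(1-\|v\|)$ for some $c'$. For small $t>0$, the mixture $(1-t)\mu+t\mu'$ is then feasible and has loss below $L^\star(\delta)$, which is impossible.

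Hence the convex function $\delta'\mapsto\inf\{L(\mu'):H(\mu')\le\delta'\}$ lies below $L^{\mathrm u}$ and agrees with it at $\delta$. Any of its subgradients at $\delta$ is also a subgradient of $L^{\mathrm u}$, and it yields (4) for all distributions. ∎

**Proof of Theorem 4.1.** Suppose that $L^\star(\delta)=L^{\mathrm u}(\delta)$, and take the multipliers from Lemma C.1. Appendix B.2 provides a bounded chain $A_k=B_{r_k}$ of zero energy that satisfies (6).

*Case $d=1$.* For a finitely supported nonnegative sequence $a=(a_n)_{n\in\mathbb Z}$, let
$$P_a(x)=\sum_na_n\,g(x+n)+\frac12\sum_n\big[(a_n-e^\varepsilon a_{n+1})^++(a_n-e^\varepsilon a_{n-1})^+\big].$$
Every bounded $f\ge0$ with compact support satisfies $J(f)=\int_0^1P_{a(x)}(x)\,\mathrm dx$, where $a(x)=(f(x+n))_n$.

Apply $J\ge0$ to $\sum_na_n\mathbb 1_{[x+n,\,x+n+t]}$ and let $t\to0$. This shows that $P_a(x)\ge0$ for all $x\in(0,1)$. If $a\ne0$, then $P_a$ is a strictly convex quadratic, so it has at most one zero in $(0,1)$.

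The function $f_A$ has bounded support and countably many values. It therefore produces only countably many sequences $a(x)$. Thus $P_{a(x)}(x)>0$ for all but countably many $x$ with $a(x)\ne0$. Hence $J(f_A)>0$, contradicting $\mathcal E(A)=0$.

*Case $d\ge2$ and $\varepsilon\ge2d+1$.* Applying (4) to the density $\propto e^{-\varepsilon\|x\|}$ gives $\theta\le d(d+1)/\varepsilon^2<1/4$. By (6) and (7),
$$r_0\le\sqrt\theta<1/2<r_1.$$
Remove the shell $\{\sqrt\theta<\|x\|<1/2\}$ from $A_1$. No point of this shell is at distance one from a point of $A_0$, so $K(A_0,A_1)$ is unchanged. The term $K(A_1,A_2)$ does not increase, and $\int_{A_1}g$ strictly decreases. The new chain $A'$ has $J(f_{A'})\le\mathcal E(A')<0$, contradicting Lemma C.1. ∎
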